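# Recovering the Delay Distribution of Incurred But Not Reported Claims, up to Translation, from Reports Alone under Non-Poisson Renewal Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Claims occur according to a renewal process with positive interarrival times and are reported after independent, identically distributed delays. This paper asks whether the model for the Incurred But Not Reported claims can be recovered when only the reports are seen. In queueing terms, the data are the departures from a $GI/G/\infty$ queue. It is shown that, unless the arrivals are Poisson, one infinite record of reporting dates determines the interarrival distribution and, up to translation, the delay distribution. No moment or smoothness condition is needed. If the interarrival times have a density and no exponential moment, the numbers of reports in consecutive periods of fixed length already suffice. This holds for almost every period length, and for every length if the density is eventually non-increasing, as it is for the fractional Poisson process of index less than one. For that process, with exponential or Pareto delays and parameters in a known compact box, period counts yield estimators that converge at a polynomial rate. When the Pareto index is below the index of the arrival process, they also yield the actual number of unreported claims, with relative error tending to zero in probability.

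## 1 Introduction

Cheung et al. (2018) derived the joint moments of Incurred But Not Reported (IBNR) claims under renewal arrivals. For fractional Poisson arrivals with exponential or Pareto delays, they also determined when the IBNR process is long-range dependent. Their formulas take the interarrival and delay distributions as known, and estimation was left for future research. An obstacle to estimation is that the IBNR process is by definition unobserved. The usual remedy is to record, for every reported claim, the date on which it occurred; see e.g. Crevecoeur et al. (2019) and Verbelen et al. (2022). This date may be unavailable, for instance for latent damage, or when only the number of reports per calendar period is published. We study what can be learned without it.

The same question is classical for the infinite server queue, whose departures correspond to reports. Mirasol (1963) showed that the stationary output of an $M/G/\infty$ queue is Poisson, so that it carries no information on the service times. Kendall and Lewis (1965) identified the $GI/G/\infty$ system, with the service distribution up to location, when the departure record also shows the order in which the customers arrived. Brown (1970), Brillinger (1974) and Goldenshluger (2018) worked with unmatched arrival and departure times. Surveys are given by Daley (1976) and Asanjarani et al. (2021). These positive results all use some information on the arrivals. We are not aware of a general result for $GI/G/\infty$ that uses only the departure times, or only their counts.

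We show that the Poisson process is the only renewal process for which the reporting dates fail to determine the delay distribution up to translation. For heavy-tailed arrivals much less data is needed. Under fractional Poisson arrivals, yearly counts of reports determine the continuous-time delay distribution up to translation, including its behaviour on scales far shorter than a year.

Several ideas in the proofs have precedents. Generating functionals were applied to delayed streams by Vere-Jones (1968). The link between the exponential growth rate of a renewal count and the interarrival Laplace transform is standard (Glynn and Whitt (1994)). Recovering a phase from a third order spectrum is the method of Lii and Rosenblatt (1982) for linear time series. Lemma 5 is a form of the single big jump principle, in the spirit of Chover et al. (1973) and Foss and Korshunov (2007). Here these ideas are combined in two steps. One record is shown to determine the third order spectrum of every exponentially tilted version of the model. The tilt is then continued into the complex plane, where a heavy tail creates singularities that separate the frequencies confounded by aggregation.

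The model is as follows. The interarrival times $\{\tau_i\}$ are independent and identically distributed (iid) with distribution function $F$ on $(0,\infty)$. The delays $\{L_i\}$ are iid with distribution function $W=1-\overline W$ on $[0,\infty)$, and are independent of $\{\tau_i\}$. Generic copies are denoted by $\tau$ and $L$. Put $T_0=0$ and $T_n=\tau_1+\dots+\tau_n$, and let $N(t)=\max\{n:T_n\le t\}$ and $m(t)=\mathbb E[N(t)]$. Claim $n\ge1$ is reported at $R_n=T_n+L_n$. The numbers of reported and of IBNR claims are
$$D(t)=\#\{n\ge1:R_n<t\},\qquad Z(t)=\#\{n\ge 1:T_n\le t<R_n\}.$$
We write
$$\tilde f(s)=\mathbb E[e^{-s\tau}],\qquad \hat w(\xi)=\mathbb E[e^{\mathrm i\xi L}],\qquad \mathcal Wg(x)=\mathbb E[g(x+L)].$$
We call $F$ *heavy-tailed* if $\mathbb E[e^{\varepsilon\tau}]=\infty$ for all $\varepsilon>0$. The fractional Poisson process with $0<\alpha<1$ and $\lambda>0$ has
$$\tilde f(s)=\frac{\lambda}{\lambda+s^\alpha},\qquad m'(t)=\frac{\lambda t^{\alpha-1}}{\Gamma(\alpha)}.\tag{1.1}$$
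Its interarrival time has a decreasing density and infinite mean (Mainardi et al. (2004)). The letters $C$ and $c$ denote positive constants that may change from line to line.

## 2 Outline of results and identifiability of IBNR process

For $h>0$, the *record at resolution $h$* is the sequence of period counts $D_j=D((j+1)h)-D(jh)$, $j\ge0$. The record at resolution $0$ is the whole function $D$. **Whenever $h>0$, all interarrival distributions are assumed to have densities**, and $t$ runs through multiples of $h$.

For $h>0$, let $\mathcal G_h$ be the set of non-negative functions on $\mathbb R$ with bounded support that take a constant rational value on each $[jh,(j+1)h)$. Let $\ell_h$ be the measure with mass $h$ at each point of $h\mathbb Z$. Let $\mathcal G_0=\bigcup_{n\ge1}\mathcal G_{1/n}$, and let $\ell_0$ be Lebesgue measure. For $k\ge1$ and $g\in\mathcal G_h$, the statistic
$$\widehat M_{k,t}(g)=\frac1{D(t)}\sum_{\substack{n_1,\dots,n_k\text{ distinct}\\ R_{n_1},\dots,R_{n_k}<t}}\int\prod_{j=1}^kg(R_{n_j}+x)\,\ell_h(\mathrm dx)\tag{2.1}$$
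is a function of the record up to time $t$. For any bounded Borel $g\ge0$ with bounded support, put $v=\mathcal Wg$ and
$$M_k(g)=k!\int_{\mathbb R}\int_{(0,\infty)^{k-1}}v(x)\prod_{j=1}^{k-1}v(x+s_1+\dots+s_j)\,\mathrm dm(s_1)\cdots\mathrm dm(s_{k-1})\,\mathrm dx.\tag{2.2}$$
Because (2.1) is normalized by the number of reports, it converges even when $\tau$ and $L$ have infinite means.

**Proposition 1.** For $h\ge0$, $k\ge1$ and $g\in\mathcal G_h$, one has $\widehat M_{k,t}(g)\to M_k(g)<\infty$ almost surely as $t\to\infty$.

**Proof:** See Appendix A.1. $\square$

**Definition 1.** Two models $(F_1,W_1)$ and $(F_2,W_2)$ are *$h$-equivalent* if they give the same $M_k(g)$ for all $k\ge1$ and $g\in\mathcal G_h$. $\square$

There are only countably many pairs $(k,g)$. Hence one record almost surely reveals the equivalence class of the model, by a rule that does not depend on the model. In particular, the records of two models that are not $h$-equivalent have mutually singular laws. The two main theorems describe the equivalence classes.

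**Theorem 1.** (Reporting dates) If $(F_1,W_1)$ and $(F_2,W_2)$ are $0$-equivalent, then $F_1=F_2$. If this distribution is not exponential, then $W_2$ is a translate of $W_1$.

**Theorem 2.** (Period counts) Let $F_1$ be heavy-tailed and have a density. There is a Lebesgue null set $E\subset(0,\infty)$, depending only on $F_1$, with the following property. If $h\in(0,\infty)\setminus E$ and the models $(F_1,W_1)$ and $(F_2,W_2)$ are $h$-equivalent, then $F_1=F_2$ and $W_2$ is a translate of $W_1$. If the density of $F_1$ is eventually non-increasing, then $E$ can be taken to be empty.

The delay distributions in both theorems are arbitrary. Section 5 shows that neither the Poisson exception nor the translation can be removed. The translation is fixed if one knows that the support of $W$ begins at $0$, as it does for exponential and Pareto delays. The record then determines the law of $\{Z(t)\}$. Given the claim amount distribution and the force of interest, it also determines all the joint moments in Cheung et al. (2018).

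**Corollary 1.** The output of a stationary $GI/G/\infty$ queue with $\mathbb E[\tau]<\infty$ is a renewal process with positive gaps if and only if the input is Poisson or the service time is constant.

Our last result concerns the models of Cheung et al. (2018). The arrivals satisfy (1.1), and $\overline W(x)=e^{-\beta x}$ or $\overline W(x)=(\theta/(\theta+x))^\eta$. The type of delay is known, and the parameter is $\mathbf p=(\alpha,\lambda,\beta)$ or $\mathbf p=(\alpha,\lambda,\theta,\eta)$ respectively.

**Theorem 3.** (Estimation) Fix $h>0$ and a compact box $\mathcal K$ of positive parameters with $\alpha<1$. There is an estimator $\hat{\mathbf p}_t$, based on finitely many of the statistics (2.1), such that the following holds for every $\mathbf p\in\mathcal K$.

(i) For some $c>0$, $|\hat{\mathbf p}_t-\mathbf p|=O(t^{-c})$ almost surely.

(ii) For Pareto delays with $\eta<\alpha$, the estimator
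$$\widehat Z(t)=\sum_{0\le j<t/h}D_j\Big(\frac{\hat\theta_t}{\hat\theta_t+t-jh}\Big)^{\hat\eta_t}$$
satisfies $Z(t)/\widehat Z(t)\to1$ in probability.

By Remark 2 of Cheung et al. (2018), $\eta<\alpha$ is exactly the range in which $\mathbb E[Z(t)]\to\infty$.

## 3 General results

Define $\|g\|_*=\sum_{j\in\mathbb Z}\sup_{[j,j+1)}|g|$. A translation at most doubles this norm, so $\|\mathcal Wg\|_*\le2\|g\|_*$. The measure $\mathrm dm$ gives mass at most $1+m(1)$ to any unit interval. Integrating successively in (2.2) gives
$$M_k(g)\le k!\,(1+m(1))^{k-1}(2\|g\|_*)^k.\tag{3.1}$$
The same bound holds for the underlying multilinear form, so $M_k$ is continuous in $\|\cdot\|_*$. Thus $h$-equivalent models agree on the closure of $\mathcal G_h$.

**Lemma 1.** For each $B>0$ there is $C$ such that, for all Borel $v$ with $0\le v\le B$ and all $x\in\mathbb R$,
$$\mathbb E\prod_{n\ge0}(1+v(x+T_n))\le e^{C\|v\|_*}.$$

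**Proof:** Let $N^*=\#\{n\ge0:T_n<1\}$. We have $\mathbb P(N^*>n)\le e^s\tilde f(s)^n$ for $s>0$, and $\tilde f(s)\to0$ as $s\to\infty$. So $N^*$ has all exponential moments. By convexity, $\mathbb E[(1+u)^{N^*}]\le e^{Cu}$ for $0\le u\le B$. Given the points $x+T_n$ below $j$, the number of points in $[j,j+1)$ is stochastically at most $N^*$, by the strong Markov property. Conditioning successively on the unit intervals and using monotone convergence gives the result. $\square$

For a bounded Borel function $G$ with $\inf G>1$, put
$$Q_t(G)=\sum_{k\ge1}\frac1{k!}M_k\big((G-1)I_{[0,t)}\big).$$
The next lemma bounds the growth rate of $Q_t(G)$ by means of a trial function.

**Lemma 2.** Let $\nu>0$, let $y$ be a Borel function with $0<\inf y\le\sup y<\infty$, and put
$$r(x)=\mathcal WG(x)\,\frac{\mathbb E[e^{-\nu\tau}y(x+\tau)]}{y(x)}.$$
If $\sup r<1$, then $\limsup_{t\to\infty}t^{-1}\ln Q_t(G)<\nu$. If $\inf r>1$, then $\liminf_{t\to\infty}t^{-1}\ln Q_t(G)>\nu$.

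**Proof:** See Appendix A.2. $\square$

We apply this to small oscillating perturbations of a constant. For $h>0$, put
$$\mathbb L=\frac{2\pi}h\mathbb Z,\qquad \sigma(\xi)=\frac1h\int_0^he^{-\mathrm i\xi x}\,\mathrm dx.$$
For $h=0$, put $\mathbb L=\{0\}$ and $\sigma\equiv1$. Call $(a,b)\in\mathbb R^2$ *generic* if $ja+lb\notin\mathbb L$ for all integers $(j,l)\ne(0,0)$. Let $\Xi(a,b)$ be the set of triples $\boldsymbol\xi=(\xi_1,\xi_2,\xi_3)$ with $\xi_1\in a+\mathbb L$, $\xi_2\in b+\mathbb L$ and $\xi_1+\xi_2+\xi_3=0$. Define
$$\psi_\nu(\xi)=\frac{\tilde f(\nu-\mathrm i\xi)}{\tilde f(\nu)-\tilde f(\nu-\mathrm i\xi)},\qquad \Phi_\nu(\boldsymbol\xi)=\sum_{j\ne l}\psi_\nu(\xi_j)\psi_\nu(-\xi_l).$$
For two delay distributions $W_1$ and $W_2$, define
$$A(\boldsymbol\xi)=\prod_{j=1}^3\sigma(\xi_j)\hat w_1(\xi_j)-\prod_{j=1}^3\sigma(\xi_j)\hat w_2(\xi_j).$$
On each coset of $\mathbb L$ the function $\sigma$ belongs to $\ell^{3/2}$. Young's inequality therefore gives $\sum_{\Xi(a,b)}|A|<\infty$.

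**Proposition 2.** Let $h\ge0$, and let $(F_1,W_1)$ and $(F_2,W_2)$ be $h$-equivalent. Then $F_1=F_2$. Moreover,
$$\sum_{\boldsymbol\xi\in\Xi(a,b)}A(\boldsymbol\xi)\Phi_\nu(\boldsymbol\xi)=0\tag{3.2}$$
for every $\nu>0$ and every generic $(a,b)$. When $h=0$, the pair $(a,b)$ is restricted to a neighbourhood of the origin that depends on $\nu$.

**Proof:** **1. The arrivals.** Suppose that $\tilde f_1(\nu)<\tilde f_2(\nu)$ for some $\nu>0$. Choose $z$ with $z\tilde f_1(\nu)<1<z\tilde f_2(\nu)$; necessarily $z>1$. By Lemma 2 with $G\equiv z$ and $y\equiv1$, the two models give different growth rates for $Q_t(G)$. This contradicts their equivalence. By symmetry $\tilde f_1=\tilde f_2$, so $F_1=F_2$.

**2. The tilted operator.** Fix $\nu>0$ and put $Py(x)=\mathbb E[e^{-\nu\tau}y(x+\tau)]/\tilde f(\nu)$. For $h>0$, let $\mathcal B_\omega$ be the space of bounded Borel functions with $y(x+h)=e^{\mathrm i\omega h}y(x)$. For $h=0$, let it be the set of multiples of $e^{\mathrm i\omega x}$. Both $P$ and $\mathcal W$ preserve $\mathcal B_\omega$, and $\mathcal B_\omega\mathcal B_{\omega'}\subset\mathcal B_{\omega+\omega'}$. The mean $\langle y\rangle=\lim_{t\to\infty}t^{-1}\int_0^ty(x)\,\mathrm dx$ is preserved by $P$ and vanishes on $\mathcal B_\omega$ for $\omega\notin\mathbb L$. The operator $P$ multiplies the Fourier coefficient at $\xi\in\omega+\mathbb L$ by $\tilde f(\nu-\mathrm i\xi)/\tilde f(\nu)$.

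We claim that $1-P$ is invertible on the functions of mean zero in $\mathcal B_\omega$, for $\omega=ja+lb$ with $|j|,|l|\le3$. For $h=0$ and small $(a,b)$, this follows from $\tilde f'(\nu)\ne0$. For $h>0$, $P$ is a convolution with an integrable kernel. It therefore maps into continuous functions and is compact, by the Arzelà–Ascoli theorem. Its multiplier equals $1$ only at $\xi=0$, so the Fredholm alternative proves the claim. The operator $\Psi=P(1-P)^{-1}$ has multiplier $\psi_\nu$.

**3. A trial function.** Put $e_\omega(x)=e^{\mathrm i\omega h\lfloor x/h\rfloor}$ if $h>0$ and $e_\omega(x)=e^{\mathrm i\omega x}$ if $h=0$. For $\zeta\in\{1,\mathrm i\}$, take
$$G=z(1+\varepsilon u^\circ),\qquad u^\circ=2\,\mathrm{Re}(\zeta e_a+e_b+e_{-a-b}),$$
with $z$ and $\varepsilon>0$ to be chosen. For either delay distribution, put $u=\mathcal Wu^\circ$ and
$$\Lambda_2=\langle u\Psi u\rangle,\qquad \Lambda_3=\langle u\Psi(u\Psi u-\Lambda_2)\rangle.$$
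By Step 2, there are bounded real functions $y_1,y_2,y_3$ of mean zero such that
$$(1-P)y_1=u,\qquad(1-P)y_2=uPy_1-\Lambda_2,\qquad(1-P)y_3=uPy_2-\Lambda_2y_1-\Lambda_3.$$
For $y=1+\varepsilon y_1+\varepsilon^2y_2+\varepsilon^3y_3$, the ratio in Lemma 2 is
$$r=z\tilde f(\nu)\frac{(1+\varepsilon u)Py}{y}=z\tilde f(\nu)\big(1+\varepsilon^2\Lambda_2+\varepsilon^3\Lambda_3+O(\varepsilon^4)\big),$$
uniformly in $x$.

Suppose that $(\Lambda_2,\Lambda_3)$ differs between the two models. For small $\varepsilon$ we can then choose $z$ close to $1/\tilde f(\nu)>1$ so that $\inf G>1$, with $\sup r<1$ in one model and $\inf r>1$ in the other. But $(G-1)I_{[0,t)}$ lies in the closure of $\mathcal G_h$ (take integer $t$ if $h=0$). The two models thus have the same $Q_t(G)$, which contradicts Lemma 2. Hence they have the same $\Lambda_3$.

**4. Evaluation of $\Lambda_3$.** Put $u_\omega=\mathcal We_\omega$. Its Fourier coefficient at $\xi\in\omega+\mathbb L$ is $\sigma(\xi)\hat w(\xi)$. Since $(a,b)$ is generic, a triple drawn from $\{\pm a,\pm b,\pm(a+b)\}$ has its sum in $\mathbb L$ only if it is a permutation of $\pm(a,b,-a-b)$. Thus $\Lambda_3=2\,\mathrm{Re}(\zeta S)$, where $S$ is the sum of $\langle u_{\omega_1}\Psi(u_{\omega_2}\Psi u_{\omega_3})\rangle$ over the six permutations of $(a,b,-a-b)$. By Parseval's identity,
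$$S=\sum_{\boldsymbol\xi\in\Xi(a,b)}\Phi_\nu(\boldsymbol\xi)\prod_{j=1}^3\sigma(\xi_j)\hat w(\xi_j).$$
The two choices of $\zeta$ show that $S$ is the same in both models. This is (3.2). $\square$

**Lemma 3.** Let $J$ be a compact interval of positive length on which $\sigma\hat w_1$ does not vanish. If $\sup_{a\in J}|A(a,b,-a-b)|=o(|b|)$ as $b\to0$, then $W_2$ is a translate of $W_1$.

**Proof:** The function $\varphi=\hat w_2/\hat w_1$ is continuous near $J$ and near $0$. It satisfies
$$\varphi(a)\varphi(b)\overline{\varphi(a+b)}=1+o(|b|)$$
uniformly in $a\in J$. Letting $b\to0$ gives $|\varphi|=1$ on $J$. Hence $\varphi(a+b)/\varphi(a)=\varphi(b)(1+o(|b|))$ for $a,a+b\in J$.

Let $a,a+d\in J$, and multiply this relation over $n$ steps of length $d/n$. This gives $\varphi(a+d)/\varphi(a)=\lim_n\varphi(d/n)^n$, which does not depend on $a$. A continuous argument of $\varphi$ on $J$ therefore has increments that depend only on $d$, and so it is affine. Thus $\hat w_2(\xi)=\zeta e^{\mathrm ix_0\xi}\hat w_1(\xi)$ on $J$, for some real $x_0$ and some constant $\zeta$.

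As the delays are non-negative, both sides are holomorphic for $\mathrm{Im}\,\xi>0$ and continuous up to the real line. By the Schwarz reflection principle, applied to their difference, they agree everywhere. Setting $\xi=0$ gives $\zeta=1$. $\square$

**Lemma 4.** If $F$ is not exponential, there is $\nu>0$ such that $\Phi_\nu(a,b,-a-b)\ne0$ for almost all $(a,b)$ near the origin.

**Proof:** See Appendix A.3. $\square$

**Proof of Theorem 1:** Proposition 2 gives $F_1=F_2$. For $h=0$ the sum (3.2) has one term. If $F_1$ is not exponential, Lemma 4 shows that $A(a,b,-a-b)=0$ for almost all small $(a,b)$, and hence for all small $(a,b)$ by continuity. Lemma 3 completes the proof. $\square$

**Proof of Corollary 1:** For the stationary output, the expected sum of $\prod_jg(R_{n_j})$ over distinct $n_1,\dots,n_k$ equals $M_k(g)/\mathbb E[\tau]$. Suppose that the output is a renewal process with gap distribution $F_2$. The same formula then holds for the model with interarrival distribution $F_2$ and zero delays. Since $M_1(g)=\int g(x)\,\mathrm dx$ in every model, the two mean gaps agree. The models are therefore $0$-equivalent, and Theorem 1 applies. The converse is clear for constant service times, and is Mirasol's theorem for Poisson input. $\square$

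## 4 Period counts

### 4.1 Heavy-tailed arrivals

For $h>0$, the sum (3.2) mixes infinitely many frequencies. When $F$ is heavy-tailed, $\tilde f$ is singular at $0$, so $\nu\mapsto\tilde f(\nu-\mathrm i\xi)$ is singular at $\mathrm i\xi$. The singularity need not be isolated, and all derivatives may stay bounded near it. The following lemma nevertheless detects it.

**Lemma 5.** Let $F$ be heavy-tailed with density $f$. There are integers $n_q\ge1$, for $q=1,2,\dots$, such that
$$\partial_q\Theta=\frac{\Theta^{(n_q)}(1/q)}{\tilde f^{(n_q)}(1/q)},\qquad \chi_q(y)=\partial_q\tilde f(\cdot+\mathrm iy)$$
satisfy $|\chi_q(y)|\le\chi_q(0)=1$ for real $y$ and have the following properties.

(i) Fix $r,B>0$. Let $y_0,y_1,y_2$ be real, and put $\mathbf z(s)=(\tilde f(s+\mathrm iy_l))_{l=0,1,2}$. Let $H$ be holomorphic and bounded by $B$ on the polydisc of radius $r$ about $\mathbf z(1/q)$. Then
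$$\partial_q(H\circ\mathbf z)=\sum_{l=0}^2\frac{\partial H}{\partial z_l}(\mathbf z(1/q))\,\chi_q(y_l)+o(1)\quad\text{as }q\to\infty,$$
uniformly in $H$ and $y_0,y_1,y_2$.

(ii) There are a null set $\mathcal N\subset\mathbb R$ and finite sets of integers $S_k$ with $\min S_k\to\infty$ such that, for $y\notin\mathcal N$, the average of $\chi_q(y)$ over $q\in S_k$ tends to $0$. If $f$ is eventually non-increasing, one can take $\mathcal N=\{0\}$.

**Proof:** Put
$$c_j=\frac{\mathbb E[\tau^je^{-\tau/q}]}{j!},\qquad \rho=\rho_q=\max_{1\le j\le q}(j^2c_j)^{1/(j-1/2)},$$
and let $n=n_q$ attain the maximum. Then
$$c_j\le\rho^{j-1/2}j^{-2}\quad(1\le j\le n),\qquad c_n=\rho^{n-1/2}n^{-2}.\tag{4.1}$$
The sequence $\rho_q$ is non-decreasing. If it were bounded, we would have $\mathbb E[\tau^j]/j!\le C^j$ for all $j$, and $\tau$ would have an exponential moment. Hence $\rho\to\infty$. Once $\rho\ge4$ we have $c_n\ge\rho^{1/2}$, so $c_n\to\infty$. Moreover,
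$$\chi_q(y)=\int_0^\infty e^{-\mathrm iyx}f_q(x)\,\mathrm dx,\qquad f_q(x)=\frac{x^ne^{-x/q}f(x)}{n!\,c_n},$$
and $f_q$ is a probability density. This gives $|\chi_q|\le\chi_q(0)=1$.

**Part (i).** The $j$-th Taylor coefficient of each component of $\mathbf z(1/q+s)-\mathbf z(1/q)$ is at most $c_j$ in modulus, and the constant term is zero. We have $\sum_{0<l<j}l^{-2}(j-l)^{-2}\le16j^{-2}$. By (4.1) and induction, the $n$-th coefficient of a product of $k$ such components is therefore at most
$$16^{k-1}\rho^{n-k/2}n^{-2}=(16\rho^{-1/2})^{k-1}c_n.$$
The Taylor series of $H$ has at most $3^k$ terms of degree $k$, each with coefficient at most $Br^{-k}$. The linear terms give the stated sum. The others contribute at most
$$B\sum_{k\ge2}(3/r)^k(16\rho^{-1/2})^{k-1}=O(\rho^{-1/2}).$$

**Part (ii).** The mass of $f_q$ on $[0,x_0]$ is at most $e^{x_0}/c_n$, which tends to $0$. We can thus choose $q_1<q_2<\cdots$ and compact intervals $J_1,J_2,\dots$, at distance at least $1$ from each other, such that $f_{q_j}$ has mass at least $1-1/j$ on $J_j$. Let $S_k=\{q_j:k^2<j\le2k^2\}$, and let $\bar\chi_k$ be the corresponding average. If $X$ and $X'$ are independent with the averaged density, then
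$$\int_{\mathbb R}|\bar\chi_k(y)|^2\frac{1-\cos y}{\pi y^2}\,\mathrm dy=\mathbb E[(1-|X-X'|)_+]\le\frac3{k^2}.$$
Summing over $k$ shows that $\bar\chi_k\to0$ almost everywhere.

Now let $f$ be finite and non-increasing on $[x_0,\infty)$. The function $f_qI_{[x_0,\infty)}$ vanishes at $\pm\infty$, so its total variation is twice its total increase. It can increase only through the jump at $x_0$ and the factor $x^n$. Its total increase is therefore at most $(f(x_0)e^{x_0}+c_{n-1})/c_n$. This tends to $0$, because $c_0\le1$ and, by (4.1), $c_{n-1}/c_n\le4/\rho$ for $n\ge2$. Integration by parts gives $\chi_q(y)\to0$ for every $y\ne0$. $\square$

**Proof of Theorem 2:** By Proposition 2, $F_1=F_2$. Take $\mathcal N$ from Lemma 5, and let
$$E=\{h>0:2\pi j/h\in\mathcal N\text{ for some integer }j\ne0\}.$$
This is a null set, and it is empty if $\mathcal N=\{0\}$. Fix $h\notin E$ and put $\kappa(y)=\tilde f(\mathrm iy)$.

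We use two standard facts. First, as $F$ has a density, $\tilde f$ is uniformly continuous on $\{\mathrm{Re}\,s\ge0\}$ and tends to $0$ at infinity there, and $|\tilde f(\nu+\mathrm iy)|<\tilde f(\nu)$ for $\nu\ge0$ and $y\ne0$. Second, a bounded holomorphic function on a half-plane that is continuous up to the boundary and not identically zero vanishes only on a null subset of the boundary (Duren (1970, Theorem 2.2), after a conformal map). The second fact applies to
$$\tilde f(s)-\text{const},\qquad \tilde f(s)-\tilde f(2s+\mathrm i\gamma)\ \ (\gamma\in\mathbb R),\qquad \tilde f(s)-\tilde f(s+\mathrm i\gamma)\ \ (\gamma\ne0).\tag{4.2}$$
Indeed, $\tilde f$ is strictly decreasing on $(0,\infty)$, and for $\gamma\ne0$ the last two functions are non-zero at $s=0$.

**1. Choice of frequencies.** Let $\mathcal X=\{\pm a,\pm b,\pm(a+b)\}+\mathbb L$. Call a generic pair $(a,b)$ *good* if both of the following hold:

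- $\kappa(a)\ne0$, and $\kappa(a)\ne\kappa(a-\xi)$ for all $\xi\in\mathcal X$;
- $a\notin\mathcal N$, and $a-\xi\notin\mathcal N$ for all $\xi\in\mathcal X\setminus\{a\}$.

The numbers $a-\xi$ have the forms $\gamma$, $2a+\gamma$, $a\pm b+\gamma$, $2a+b+\gamma$ and $-b+\gamma$, with $\gamma\in\mathbb L$. By (4.2), the choice of $h$ and Fubini's theorem, almost every pair is good. Fix a good pair.

**2. Continuation in $\nu$.** Let $\Omega$ be the set of $\nu$ with $\mathrm{Re}\,\nu>0$ such that $\tilde f(\nu)\ne0$ and $\tilde f(\nu)\ne\tilde f(\nu-\mathrm i\xi)$ for all $\xi\in\mathcal X$. The set $\mathcal X$ is locally finite and $\tilde f$ vanishes at infinity. Hence $\Omega$ is open, and the denominators of the $\psi_\nu(\xi)$ are bounded away from zero on compact subsets of $\Omega$, uniformly in $\xi$. Also, $\Omega$ contains $(0,\infty)$, so its complement in the half-plane is countable and $\Omega$ is connected. The series (3.2) converges locally uniformly on $\Omega$ and vanishes on $(0,\infty)$. It therefore vanishes on $\Omega$.

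**3. Isolating the frequency $a$.** Since the pair is good, there is $r>0$ such that all the denominators have modulus at least $4r$ at $\nu=\mathrm ia+s$, whenever $\mathrm{Re}\,s\ge0$ and $|s|$ is small. Put $\nu=\mathrm ia+s$ in (3.2), and apply $\partial_q$ in the variable $s$ term by term, for large $q$. Each product $\psi_\nu(\xi_j)\psi_\nu(-\xi_l)$ equals $H(\mathbf z(s))$, where
$$H(z_0,z_1,z_2)=\frac{z_1z_2}{(z_0-z_1)(z_0-z_2)},\qquad (y_0,y_1,y_2)=(a,\ a-\xi_j,\ a+\xi_l).$$
Lemma 5(i) applies to all terms with the same $r$ and $B$. The partial derivatives of $H$ at $\mathbf z(1/q)$ are uniformly bounded and converge to those at $\mathbf z(0)$.

Average over $q\in S_k$ and let $k\to\infty$, using $\sum|A|<\infty$ and dominated convergence. Each of $y_0,y_1,y_2$ lies outside $\mathcal N$, with one exception: $y_1=0$ when $j=1$ and $\xi_1=a$. Only these terms survive. Dividing by their common non-zero factor $\kappa(a)/(\kappa(a)-1)^2$, we obtain
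$$\sum_{\gamma\in\mathbb L}A(a,b+\gamma,-a-b-\gamma)\left[\frac{\kappa(a+b+\gamma)}{\kappa(a)-\kappa(a+b+\gamma)}+\frac{\kappa(-b-\gamma)}{\kappa(a)-\kappa(-b-\gamma)}\right]=0.\tag{4.3}$$

**4. Isolating the frequency $b$.** By (4.2), we can choose $a_0$ near $0$ such that $\kappa(a_0)\sigma(a_0)\hat w_1(a_0)\ne0$ and
$$\kappa(a_0)\ne\kappa(\gamma)\quad(\gamma\in\mathbb L),\qquad \kappa(a_0)\ne\kappa(a_0+\gamma)\quad(\gamma\in\mathbb L\setminus\{0\}).$$
Let $a$ range over a short compact interval $J$ about $a_0$, and let $|b|$ be small. Then $\kappa(a+b)$ is bounded away from zero. So are all the denominators in (4.3), except for $\Delta=\kappa(a)-\kappa(a+b)$. Multiplying (4.3) by $\Delta$ gives, for good pairs,
$$|A(a,b,-a-b)|\le C|\Delta|\sum_{\gamma\in\mathbb L}|A(a,b+\gamma,-a-b-\gamma)|.$$
For $\gamma\in\mathbb L\setminus\{0\}$ we have $|\sigma(b+\gamma)|\le|b|/|b+\gamma|$ and $|\sigma(a+b+\gamma)|\le C/|\gamma|$. The terms with $\gamma\ne0$ therefore sum to at most $C|b|$. Since $\Delta\to0$ uniformly as $b\to0$, the term with $\gamma=0$ can be absorbed into the left-hand side. Thus
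$$|A(a,b,-a-b)|\le C|b|\,|\kappa(a)-\kappa(a+b)|.$$
The constant does not depend on the pair, so by continuity this holds for all $a\in J$ and all small $b$. The right-hand side is $o(|b|)$ uniformly in $a$, and Lemma 3 completes the proof. $\square$

### 4.2 Fractional Poisson process

**Lemma 6.** In the setting of Theorem 3, for each $k\ge1$ and $g\in\mathcal G_h$ there is $c>0$ such that $\widehat M_{k,t}(g)=M_k(g)+O(t^{-c})$ almost surely.

**Proof:** See Appendix A.4. $\square$

**Proof of Theorem 3:** **Part (i).** Insert (1.1) and the delay density $w$ into (2.2). Allow complex parameters with positive real parts and $\mathrm{Re}\,\alpha<1$. Locally uniformly in these parameters, $|w(x)|\le C(1+x)^{-1-c}$ and $|m'(s)|\le C(1+s^{c-1})$ for some $c\in(0,1)$. The first bound is integrable, and the second has bounded integrals over unit intervals. The argument for (3.1) thus provides an integrable majorant. Hence every $M_k(g)$ is holomorphic in $\mathbf p$ on this domain.

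We use two results from analytic geometry.

- On a compact subset of their domain, any family of holomorphic functions has the same common zeros as some finite subfamily (Chirka (1989, Section 5.7)).
- If $U$ and $V$ are real analytic near a compact box, and $V$ vanishes wherever $U$ does in the box, then $|V|\le C|U|^c$ on the box. This is Łojasiewicz's inequality (Bierstone and Milman (1988, Theorem 6.4)).

All the delay distributions here have support beginning at $0$. By Theorem 2, the differences of the $M_k(g)$ at $\mathbf p$ and $\mathbf p'$ therefore vanish simultaneously on $\mathcal K\times\mathcal K$ only when $\mathbf p=\mathbf p'$. The first result gives a finite vector $\mathbf M$ of these quantities that is injective on $\mathcal K$. The second, applied to squared Euclidean norms, gives
$$|\mathbf p-\mathbf p'|\le C|\mathbf M(\mathbf p)-\mathbf M(\mathbf p')|^c,\qquad \mathbf p,\mathbf p'\in\mathcal K.$$
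Let $\widehat{\mathbf M}_t$ be the corresponding vector of statistics, and let $\hat{\mathbf p}_t$ be the lexicographically first minimizer of $|\widehat{\mathbf M}_t-\mathbf M(\cdot)|$ on $\mathcal K$. Then $|\mathbf M(\hat{\mathbf p}_t)-\mathbf M(\mathbf p)|\le2|\widehat{\mathbf M}_t-\mathbf M(\mathbf p)|$, and Lemma 6 gives (i).

**Part (ii).** Given the arrivals, $Z(t)$ is a sum of independent indicators with mean
$$Z^\circ(t)=\sum_{n=1}^{N(t)}\overline W(t-T_n)\ge N(t)\overline W(t).$$
By (1.1), $\mathbb P(N(t)<n)\le C(1-\tilde f(1/t)^n)\le Cnt^{-\alpha}$. Hence $t^{\alpha-\eta}/Z^\circ(t)$ is bounded in probability as $t\to\infty$. In particular $Z^\circ(t)\to\infty$, and Chebyshev's inequality gives $Z(t)/Z^\circ(t)\to1$, both in probability.

Let $Z^*(t)$ be $\widehat Z(t)$ with the true parameters in place of their estimates. Then
$$\mathbb E|Z^*(t)-Z^\circ(t)|\le\int_0^t\epsilon(t-x)\,\mathrm dm(x),\qquad \epsilon(u)=\mathbb E\sup_{0\le s\le h}\big|\overline W(u)-\overline W(u-L+s)I_{\{L<u\}}\big|.$$
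The event $\{L\le u/2\}$ contributes $o(u^{-\eta})$ to $\epsilon(u)$, by dominated convergence. Its complement contributes at most
$$\overline W(u)\overline W(u/2)+w(u/2)\int_0^u\overline W(x)\,\mathrm dx=O(u^{-2\eta}).$$
Since $\epsilon\le1$ and $\eta<1$, it follows from (1.1) that $\mathbb E|Z^*(t)-Z^\circ(t)|=o(t^{\alpha-\eta})$. Thus $Z^*(t)/Z^\circ(t)\to1$ in probability.

Finally, for $0\le u\le t$, the gradient of $\ln\overline W(u)=-\eta\ln(1+u/\theta)$ in $(\theta,\eta)$ is $O(\ln t)$ on $\mathcal K$. By (i), $\widehat Z(t)/Z^*(t)\to1$ almost surely. $\square$

## 5 Examples

**Example 1.** *(The Poisson exception)* For Poisson arrivals with rate $\lambda$, the reports form a Poisson process with intensity $\lambda W(t)$. If $W_1$ and $W_2$ have finite means, the two processes can be coupled so that they coincide forever with probability
$$\exp\Big(-\lambda\int_0^\infty|W_1(t)-W_2(t)|\,\mathrm dt\Big)>0.$$
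No rule can then distinguish $W_1$ from $W_2$ almost surely. $\square$

**Example 2.** *(The translation)* Adding $x_0>0$ to every delay has the same effect on the reports as adding $x_0$ to $\tau_1$. If $F$ has a density that is positive on $(0,\infty)$, the laws of $\tau_1$ and $\tau_1+x_0$ are not mutually singular. Neither are the laws of the two records. $\square$

**Example 3.** *(Long-range dependence)* For fractional Poisson arrivals and any delay distribution, Lemma 2 gives
$$t^{-1}\ln Q_t(z)\longrightarrow(\lambda(z-1))^{1/\alpha},\qquad z>1,$$
from which $\alpha$ and $\lambda$ can be read off. For Pareto delays, Cheung et al. (2018) showed that the undiscounted IBNR process is long-range dependent exactly when $\eta\le(3-\alpha)/2$. In the setting of Theorem 3, comparing $\hat\eta_t$ with $(3-\hat\alpha_t)/2$ almost surely gives the correct classification for all large $t$, provided that $\eta\ne(3-\alpha)/2$. This uses no occurrence dates. $\square$

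**Remark 1.** Theorems 1 and 2 concern identifiability and give no rates. The exponent and the finite list of statistics in Theorem 3 are not explicit. We do not know whether the set $E$ in Theorem 2 can always be taken to be empty, or whether that theorem extends to all non-exponential light-tailed densities. $\square$

## Appendix A

### A.1 Proof of Proposition 1

Finiteness follows from (3.1). Extend $(T_n,L_n)_{n\ge1}$ to all $n\in\mathbb Z$, using fresh independent gaps to the left of $T_1$ and fresh delays. In this proof and in Appendix A.4, $T_0$ is therefore no longer $0$. Put
$$Y_n=\sum_{n_2,\dots,n_k}\int g(R_n+x)\prod_{j=2}^kg(R_{n_j}+x)\,\ell_h(\mathrm dx),$$
where the sum is over distinct indices in $\mathbb Z\setminus\{n\}$.

If $h=0$, then $Y_n$ is a fixed function of the shifted iid sequence of gaps and delays, so $\{Y_n\}$ is stationary and ergodic. If $h>0$, then $Y_n$ also depends on $T_n$ modulo $h$. Since $T_1$ has a density and is independent of the other gaps and the delays, it suffices to prove almost sure statements about $\{Y_n\}$ when $T_1$ is uniform on $[0,h)$. The Markov chain $(T_n\bmod h,\ T_{n+1}-T_n,\ L_n)$ is then stationary. It is ergodic, because $\tilde f(\mathrm i\gamma)\ne1$ for $\gamma\in\mathbb L\setminus\{0\}$, so that bounded harmonic functions of the walk on the circle are constant. Expectations below refer to the stationary version.

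In both cases,
$$\mathbb E[Y_n]=\sum_{n_2,\dots,n_k}\mathbb E\int v(x)\prod_{j=2}^kv(x+T_{n_j}-T_n)\,\mathrm dx.$$
Split the sum according to the $k!$ possible orders of $n,n_2,\dots,n_k$, and translate $x$ to the earliest of the $k$ arrivals. This gives $\mathbb E[Y_n]=M_k(g)$.

Let $g$ be supported in an interval of length $d$. Call an index $j$ *$K$-prompt* if $L_j+d<T_{j+K}-T_j$. Let $Y_n^K$ be the part of $Y_n$ in which all $k$ indices are $K$-prompt. Then $Y_n^K\uparrow Y_n$ as $K\to\infty$.

In a non-zero term of $Y_n^K$ the reports are within $d$ of each other, so the indices differ by less than $K$. If $K<n\le N(t)-2K$, these indices are positive and their claims are reported before $t$. Conversely, every claim reported before $t$ has index at most $N(t)$. Hence, for $n'\le N(t)\le n''$,
$$\sum_{K<n\le n'-2K}Y_n^K\ \le\ D(t)\widehat M_{k,t}(g)\ \le\ \sum_{n=1}^{n''}Y_n.\tag{A.1}$$
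Take $n'=n''=N(t)$, apply the ergodic theorem, and let $K\to\infty$. This gives $D(t)\widehat M_{k,t}(g)/N(t)\to M_k(g)$ almost surely. The case $k=1$ with $g=I_{[0,h)}$, or $g=I_{[0,1)}$ if $h=0$, gives $D(t)/N(t)\to1$. The result follows.

### A.2 Proof of Lemma 2

Put $B=\sup G$, $V=\mathcal WG$ and $v_t=\mathcal W((G-1)I_{[0,t)})$, and let
$$H_t(x)=\mathbb E\prod_{n\ge0}(1+v_t(x+T_n)).$$
Expanding the product and using (2.2) gives
$$Q_t(G)=\int\frac{v_t(x)}{1+v_t(x)}H_t(x)\,\mathrm dx.\tag{A.2}$$
We have $1\le1+v_t\le V\le B$ and $\int v_t(x)\,\mathrm dx\le Bt$, and $v_t=0$ on $[t,\infty)$. The ratio $r$ is continuous in $\nu$, uniformly in $x$, so each hypothesis of the lemma survives a small change of $\nu$. It therefore suffices to prove the conclusions with weak inequalities.

**Case 1.** $\sup r<1$. By iteration,
$$\mathbb E\Big[e^{-\nu T_n}\prod_{j<n}V(x+T_j)\Big]\le C(\sup r)^n.$$
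For $x\ge0$ we have $v_t(x+T_n)\le Be^{\nu(t-T_n)}$. Hence
$$H_t(x)=1+\sum_{n\ge0}\mathbb E\Big[v_t(x+T_n)\prod_{j<n}(1+v_t(x+T_j))\Big]\le Ce^{\nu t},\qquad x\ge0.$$
On the negative half-line,
$$\|v_tI_{(-\infty,0)}\|_*\le B\sum_{j\ge0}\mathbb P(j<L<j+1+t)\le B\,\mathbb E[\min(L+1,t+2)]=o(t).$$
Lemma 1 and the strong Markov property at the first non-negative point $x+T_n$ now give $H_t(x)\le e^{\nu t+o(t)}$, uniformly in $x\in\mathbb R$. The upper bound follows from (A.2).

**Case 2.** $\inf r>1$. For $0\le x\le t-K$ we have $1+v_t(x)\ge V(x)-B\,\mathbb P(L\ge K)$. For a large fixed $K$, it follows that
$$(1+v_t(x))\,\mathbb E[e^{-\nu\tau}y(x+\tau)]\ge y(x),\qquad 0\le x\le t-K.$$
Let $x\in[0,1]$ and $t>K+1$. The process
$$e^{-\nu T_n}y(x+T_n)\prod_{j<n}(1+v_t(x+T_j)),$$
stopped when $x+T_n$ first exceeds $t-K$, is a submartingale. By Lemma 1 it has an integrable majorant. Optional stopping gives
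$$y(x)\le(\sup y)\,e^{-\nu(t-K-1)}H_t(x).$$
For large $t$, the function $v_t$ is bounded away from zero on $[0,1]$, uniformly in $t$. Thus (A.2) gives $Q_t(G)\ge ce^{\nu t}$.

### A.3 Proof of Lemma 4

Put $z(\nu)=1/\tilde f(\nu)$, so that $z'>0$ on $(0,\infty)$. Up to a non-zero factor independent of $\xi$, the function $\psi_\nu(\xi)$ equals $p(-\mathrm i\xi)$, where
$$p(s)=\frac{z'(\nu)}{z(\nu+s)-z(\nu)}=\frac1s+p_0+p_1s+p_2s^2+p_3s^3+\cdots.$$
The function $ab(a+b)\Phi_\nu(a,b,-a-b)$ is thus analytic near the origin. If the conclusion of the lemma fails, it vanishes identically for every $\nu>0$. Then $\sum_{j\ne l}p(s_j)p(-s_l)=0$ for all small non-zero complex $s_1,s_2,s_3$ with sum zero.

Take $(s_1,s_2,s_3)=(s,\varepsilon,-s-\varepsilon)$ and let $\varepsilon\to0$. The poles in $\varepsilon$ cancel, and we obtain
$$p(s)^2+p(-s)^2+2p_0\big(p(s)+p(-s)\big)+p'(s)+p'(-s)=0.$$
The coefficients of $s^0$ and $s^2$ give
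$$p_0^2+p_1=0,\qquad 5p_3+4p_0p_2+p_1^2=0.\tag{A.3}$$
Here $p_0=-z''/(2z')$ and $p_1=p_0^2-z'''/(6z')$. The first equation therefore reads $z'z'''=3(z'')^2$. As this holds for all $\nu>0$, the function $(z')^{-2}$ is affine.

Fix $\nu$. Then $z'(\nu+s)=z'(\nu)(1+\mu s)^{-1/2}$ for some real $\mu$, and so
$$p(s)=\frac{1+\sqrt{1+\mu s}}{2s}=\frac1s+\frac\mu4-\frac{\mu^2}{16}s+\frac{\mu^3}{32}s^2-\frac{5\mu^4}{256}s^3+\cdots.$$
The second equation in (A.3) becomes $-\mu^4/16=0$. Hence $z$ is affine. Since $z(0)=1$, the distribution $F$ is exponential.

### A.4 Proof of Lemma 6

We use the stationary construction of Appendix A.1. The variable $Y_n$ is at most a constant times the $(k-1)$-th power of $\#\{j\in\mathbb Z:|R_j-R_n|\le d\}$. Condition on $L_n$, and apply Lemma 1 to $v(x)=\mathbb P(|x+L-L_n|\le d\mid L_n)$ and to $v(-x)$, where $L$ is an independent delay. Both functions have norm at most $2d+3$. It follows that this count has an exponential moment, and so $\mathbb E[Y_n^2]<\infty$.

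An index fails to be $K$-prompt with probability at most
$$\mathbb P(\tau_1+\dots+\tau_K\le cK)+\mathbb P(L\ge cK-d).$$
For small $c$ the first term decays exponentially, so the sum is $O(K^{-\eta})$. For exponential delays, take $\eta=1$ here. By stationarity, the symmetry of the summand in the $k$ indices and the Cauchy–Schwarz inequality,
$$\mathbb E[Y_n-Y_n^K]\le k\,\mathbb E\big[Y_nI_{\{n\text{ is not }K\text{-prompt}\}}\big]\le CK^{-\eta/2}.$$

The variable $Y_n^K$ depends only on the states of the chain within $2K$ steps of $n$. Each step of the walk on the circle contracts square integrable functions of mean zero by the factor $\rho=\sup_{\gamma\in\mathbb L\setminus\{0\}}|\tilde f(\mathrm i\gamma)|<1$. Hence
$$|\mathbb C\mathrm{ov}[Y_n^K,Y_{n+j}^K]|\le C\rho^{(j-4K-1)_+},\qquad j\ge0.$$
A sum of $n'$ consecutive terms $Y_n^K$ therefore has variance at most $CKn'$.

Take $K=\lceil\sqrt{n'}\rceil$ and $n''=n'$. By these estimates, each of the two outer sums in (A.1), divided by $n'$, is within $C(n')^{-2c}$ of $M_k(g)$ in $L^1$, for some $c>0$. Let $n'$ run through the numbers $j^q$, where $q$ is an integer with $qc>1$. By Markov's inequality and the Borel–Cantelli lemma, both errors are almost surely $O((n')^{-c})$ along this sequence.

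Now use (A.1) with $n'=j^q\le N(t)<(j+1)^q=n''$. As $n''/n'=1+O(1/j)$, we obtain
$$\frac{D(t)}{N(t)}\widehat M_{k,t}(g)=M_k(g)+O(N(t)^{-1/q})\quad\text{almost surely}.$$
The case $k=1$ with $g=I_{[0,h)}$ gives a bound of the same kind for $D(t)/N(t)-1$. Finally, $\mathbb E[\tau^{\alpha/2}]<\infty$, so $(\tau_1+\dots+\tau_n)^{\alpha/2}\le\sum_{j\le n}\tau_j^{\alpha/2}=O(n)$ almost surely. Hence $t^{\alpha/2}=O(N(t))$ almost surely, and the lemma follows.
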